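# How Much Homophily Does Representative Selection Need? Tight Parameterized Approximation Bounds on Two-Class Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Representative selection asks for $k$ of $m$ data points whose labels let a classifier predict the rest. Kazemi et al. (2023) proved it hard to approximate, observed that a homophilous graph helps, and left open how hardness depends on the degree of homophily. We study this question in their random graph model, with two classes, constant degree parameter $d$, homophily parameter $\theta\in(0,1)$, an arbitrary label prior, and the Bayes classifier.

If $d\theta^2>1$, one uniformly random node is a constant-factor approximation for every budget. If $d\theta^2<1$, it is a $2^{-k/2}m^{-\gamma/2-o(1)}$-approximation, where $\gamma=\log(1/\theta)/\log\max\{d,1/\theta\}$. Our main result is that this exponent is optimal. For rational $d,\theta$, unless W[1] has randomized fixed-parameter algorithms, no selector running in time $f(k)\cdot\mathrm{poly}$ achieves a factor $m^{-\gamma/2+\varepsilon}/f(k)$, even after inspecting the graph. The hard instances are parity problems with noisy labels.

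## 1 Introduction

When labels are expensive, one would like to buy only those that say the most about the dataset. Kazemi et al. (2023) formalized this as *Representative Selection for Learning* (RSL). For a task with $n$ features called Fit-or-Not (FoN), they ruled out approximation factors better than $n^{-1/\mathrm{poly}\log\log n}$ under the Exponential Time Hypothesis (ETH).

They then added a random graph, joining two points with probability $p$ within a class and $p'<p$ across classes, and found experimentally that selection became effective. Their hardness result covers the graph version (GRSL) only because the graph might be uninformative. They left the dependence on homophily to future work.

We determine this dependence for small budgets on sparse graphs. Write $p=d(1+\theta)/m$ and $p'=d(1-\theta)/m$ for constants $d>0$ and $0<\theta<1$. With balanced classes, $d$ is the average degree and $(1+\theta)/2$ is the fraction of edges within a class. For slowly growing budgets $k=o(\log m)$, and under the assumptions of Corollary 1, the best polynomial-time approximation factor has the following exponent.

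| Homophily | Best factor |
|---|---|
| $\theta\le 1/d$ | $m^{-1/2}$ |
| $1/d<\theta<1/\sqrt d$ | $m^{-\log(1/\theta)/(2\log d)}$ |
| $\theta>1/\sqrt d$ | constant |

Weak homophily therefore leaves the exponent at $1/2$. Moderate homophily lowers it continuously towards $1/4$. At the Kesten–Stigum threshold $d\theta^2=1$ it jumps to zero.

Our contributions are: 1) a polynomial inapproximability bound for GRSL that holds everywhere below the threshold, assuming W[1] has no randomized fixed-parameter algorithms; 2) an unconditional guarantee with the same exponent for a single random node; and 3) a bound on posterior correlations in terms of graph distance, which controls representatives chosen after seeing the graph.

## 2 Related Work

**Hardness of selection:** The closest work is Kazemi et al. (2023), whose reduction starts from densest $k$-subgraph (Manurangsi, 2017). Their bound is subpolynomial, does not involve homophily, and comes without a matching algorithm. Krause and Guestrin (2009) prove hardness of choosing observations in general graphical models. Graph label selection (Guillory and Bilmes, 2009) uses a cut objective in place of accuracy and has a polylogarithmic approximation (John et al., 2026).

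**Block models:** For independent uniform labels, Decelle et al. (2011) predicted that the classes can be partially recovered exactly when $d\theta^2>1$. This was proved by Mossel et al. (2015; 2018) and Massoulié (2014). We borrow three tools from this literature:

- the second moment of the likelihood ratio (Mossel et al., 2015);
- a telescoping identity for centered paths (Massoulié, 2014; Bordenave et al., 2018);
- the self-avoiding-walk estimator (Mossel et al., 2018; Hopkins and Steurer, 2017), which Lemma 8 adapts to arbitrary priors.

**Block models with labels:** Kanade et al. (2014) show that a vanishing fraction of randomly revealed labels does not move the two-class threshold. Gadde et al. (2016) and Basu et al. (2026) study queries for exact recovery. These works bound what can be recovered, whereas we bound how well the best set of queries can be approximated.

## 3 Notation & Problem Definition

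Let $V$ be a set of $m$ nodes with labels $y\in\{\pm1\}^V$. For $T\subseteq V$, let $y_T=\prod_{v\in T}y_v$ and let $y|_T$ be the restriction of $y$ to $T$. We write $\oplus$ for symmetric difference. A graph $H$ is identified with its edge set, and $\partial H$ is its set of odd-degree vertices. Paths are self-avoiding. Put

$$\lambda=d\theta^2,\qquad q=\max\{d,1/\theta\},\qquad \gamma=\frac{\log(1/\theta)}{\log q}.$$

If $\lambda<1$, then $1/2<\gamma\le1$.

**Definition 1 ($(d,\theta)$-GRSL).** An instance consists of node features, a prior $\nu$ on $y$, and a budget $k\ge1$. Labels $y\sim\nu$ are drawn. Each pair $e$ then becomes an edge of $G$ independently with probability $\frac dm(1+\theta y_e)$. A *selector* sees the instance and $G$, and outputs $S\subseteq V$ with $|S|\le k$. Its utility is the normalized accuracy, $2\cdot\text{accuracy}-1$, of the Bayes classifier:

$$\mathrm{Acc}_G(S)=\frac1m\sum_{w\in V}\mathbb E\Big[\,\big|\mathbb E[y_w\mid G,y|_S]\big|\ \Big|\ G\Big].$$

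Let $\mathrm{OPT}=\mathbb E\max_{|S|\le k}\mathrm{Acc}_G(S)$. A selector is an *$\alpha$-approximation* if $\mathbb E\,\mathrm{Acc}_G(S)\ge\alpha\,\mathrm{OPT}$ on every instance.

Let $\mathbb P$ be the law just described, and let $\mathbb Q$ be the Erdős–Rényi law with edge probability $\bar p=d/m$. With $A_e$ the indicator of the edge $e$, define

$$\vartheta=\frac{\theta}{1-\bar p},\qquad W_e=\vartheta(A_e-\bar p),\qquad \sigma^2=\frac{\lambda}{m-d}.$$

We write $A_H$ and $W_H$ for products over $e\in H$. Direct computation gives, for large $m$,

$$\mathbb P(G\mid y)=\mathbb Q(G)\prod_e(1+W_ey_e),\tag{1}$$

$$\mathbb E_{\mathbb Q}W_e=0,\qquad \mathbb E_{\mathbb Q}W_e^2=\sigma^2,\qquad |\mathbb E_{\mathbb Q}W_e^i|\le\frac{\bar p\,\theta^i}{1-\bar p}\quad(i\ge2),\tag{2}$$

$$\mathbb E_{\mathbb P}[W_e\mid y]=\sigma^2y_e,\qquad \mathbb E_{\mathbb P}[W_e^2\mid y]=\sigma^2(1+\theta'y_e),\tag{3}$$

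where $\theta'=\vartheta(1-2\bar p)\in[0,1]$.

## 4 Theoretical Findings: Hardness in the Presence of Homophily

In FoN, a label is the parity of the hidden types of two features. Our hard problem allows longer parities and noisy labels.

**Definition 2 (Noisy Parity).** We are given $a_1,\dots,a_N,b\in\mathbb F_2^n$ and $\delta\in(0,1]$. Hidden types $x\in\mathbb F_2^n$ are drawn uniformly. The nodes of $K=\{1,\dots,N\}$ are the *keys*. Key $i$ has features $a_i$ and label $(-1)^{\langle a_i,x\rangle}$. Every other node $v$ has features $a_v=b$ and label $(-1)^{\langle b,x\rangle}\zeta_v$, where the $\zeta_v$ are independent signs of mean $\delta$.

For example, let the keys be $110$, $011$ and $100$, and let $b=101$. The product of the labels of the first two keys is $(-1)^{\langle b,x\rangle}$. Selecting these two keys therefore gives normalized accuracy about $\delta$. Ignoring the graph, a noisy node gives only about $\delta^2$.

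Our assumption is that W[1] has no randomized fixed-parameter algorithms. It follows from ETH for randomized algorithms (Chen et al., 2006).

**Theorem 1.** *Fix rational $d>0$ and $\theta\in(0,1)$ with $d\theta^2<1$. Fix $\varepsilon>0$ and a computable $f\ge1$. Unless W[1] has randomized fixed-parameter algorithms, no randomized selector running in time $f(k)(mn)^{O(1)}$ is an $m^{-\gamma/2+\varepsilon}/f(k)$-approximation for $(d,\theta)$-GRSL on Noisy Parity instances.*

*This remains true when $n\le m^\eta$ and $k\le g(m)$, for any fixed $\eta>0$ and any unbounded, nondecreasing, computable $g$.*

**Proof sketch (full proof in Appendix A).** Take $\delta\approx m^{-\gamma/2}$. If $k$ keys sum to $b$, then $\mathrm{OPT}\ge\delta/2$. We must show that every set of accuracy well above $\delta^2$ reveals a short representation of $b$.

The graph creates two difficulties. First, labels propagate along paths, and the selector may pick the nodes from which they propagate best. Second, a node near a key is a noisy copy of that key, so a good set need not contain any keys.

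We expand the posterior as a polynomial in the $W_e$. The terms linking two nodes contribute at most about $\theta^{\mathrm{dist}}+m^{-\gamma}$. This holds in every fixed moment, and hence for all selections simultaneously. Summing over nodes shows that propagation yields accuracy about $m^{-\gamma}$. The same bound shows that a key at distance more than $\frac12\log_qm$ from $S$ is useless. Only $O(k)$ keys are closer than that, and Gaussian elimination tests whether they span $b$. ∎

The theorem applies to every selector that handles general budgets. Since $\eta$ is arbitrary, it also excludes the factor $n^{-C}$ for every constant $C$.

## 5 A Matching Selector

The lower bound is met by a selector that reads neither the features nor the graph.

**Theorem 2.** *Fix $d>0$ and $\theta\in(0,1)$, and select one uniformly random node. The following hold for large $m$, uniformly over priors and budgets.*

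1. *If $d\theta^2>1$, its expected utility is at least a constant $c(d,\theta)>0$.*
2. *If $d\theta^2\le1$, its expected utility is at least $\max\{m^{-\gamma-o(1)},\,2^{-k}\mathrm{OPT}^2\}$. In particular, it is a $2^{-k/2}m^{-\gamma/2-o(1)}$-approximation.*

**Proof sketch (full proof in Appendix B).** One label is worth at least the average absolute posterior correlation between two nodes. The optimal classifier has at most $2^k$ possible outputs, which forces this average to be at least $2^{-k}\mathrm{OPT}^2$. Counting paths gives the other two bounds when the classes are nearly balanced. Otherwise, copying the observed label to every node already does well. ∎

**Corollary 1.** *Fix rational $d>0$ and $\theta\in(0,1)$ with $d\theta^2\ne1$. Restrict to budgets $k\le g(m)$, where $g=o(\log m)$ is unbounded, nondecreasing and computable. Assume W[1] has no randomized fixed-parameter algorithms. Then the infimum of the $\rho\ge0$ for which a polynomial-time $\Omega(m^{-\rho})$-approximation exists is $\gamma/2$ if $d\theta^2<1$, and $0$ if $d\theta^2>1$.*

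The illustration of Kazemi et al. uses $m=1000$, $p=0.05$ and $p'=0.01$. This gives $d=30$ and $d\theta^2\approx13$, far inside the easy regime. At that degree, the two boundaries in our table lie where about 52% and 59% of the edges are within a class.

## 6 Conclusion

On sparse two-class block models, and under our complexity assumption, homophily makes GRSL approximable within a constant above the Kesten–Stigum threshold and leaves it polynomially hard below. For slowly growing budgets we found the exact exponent, and no efficient selector improves on the exponent of a random node. Appendix C lists the cases that remain open.

## A Proof of Theorem 1

Fix $d,\theta,k$ with $\lambda<1$, and let $m$ be large. We consider Noisy Parity instances with $N\le m^{1/4}$, and set

$$L=\lfloor\log_qm\rfloor,\qquad \delta=\theta^{\lfloor L/2\rfloor},\qquad \xi=\theta\sqrt q,\qquad \kappa(u,v)=\theta^{\min\{\mathrm{dist}_G(u,v),\,L\}}.$$

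Then $\theta^L=\Theta(m^{-\gamma})$ and $m^{-\gamma/2}\le\delta=O(m^{-\gamma/2})$. Also $q\theta\ge1$ and $\xi<1$. Lemma 4 will fix a degree cutoff $D=O(\log m)$ with $D\ge L$.

Unmarked expectations and norms in this appendix are under $\mathbb Q$. Write $Y\prec\beta$ if $\|Y\|_j\le\beta m^{o(1)}$ for every fixed $j$, uniformly over the instance and all choices of nodes and coefficients. The relation respects sums and products. It also survives a maximum over $m^{O(1)}$ variables, which costs only $m^{O(1)/j}$ in the $j$-th norm.

### A.1 Moments of graph polynomials

Fix a set $R$ of at most $k+3$ *roots*. A *diagram* $(H,X)$ consists of a graph $H$ on $V$ with at most $D$ edges and a set $X$ of at most two *exempt* vertices. Each exempt vertex must be a root or be connected to a root in $H$. The *price* of the diagram is

$$\mathrm{pr}(H,X)=\delta^{|\partial H\setminus(R\cup K\cup X)|}.$$

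A polynomial $\sum c_{H,X}W_H$, summed over diagrams, is *admissible* if $|c_{H,X}|\le\mathrm{pr}(H,X)$ for all of them.

For a tuple of diagrams $(H_i,X_i)_{i\le j}$, let $F=\bigcup_iH_i$. The tuple is *proper* if every leaf of $F$ outside $R\cup\bigcup_iX_i$ lies in at least two of the $H_i$.

Consider the components of $F$ that meet $R$. Let $s(F)$ be their number of edges minus their number of non-root vertices. This is the dimension of their cycle space after $R$ is identified to a single vertex.

**Lemma 1.** *For fixed $j$,*

$$\sum_{\text{proper tuples}}m^{\min\{s(F),j\}-|F|}\prod_i\mathrm{pr}(H_i,X_i)\le(\log m)^{O(1)}.$$

*Proof.* Mark a vertex of $F$ if it is a root, is a key, is exempt in some diagram, lies in some $\partial H_i$, or has degree other than two in $F$. The two edges at an unmarked vertex belong to the same graphs $H_i$.

A component with no marked vertex is therefore a cycle, of length at most $D$, that each $H_i$ either contains or avoids. These components affect neither the prices nor $s(F)$. Summing over them contributes a factor of at most

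$$\prod_{\text{cycles }C,\ |C|\le D}(1+2^jm^{-|C|})\le\exp\Big(2^j\sum_{i\le D}\frac1i\Big)=(\log m)^{O(1)}.$$

The rest of $F$ splits into $t\le jD$ *strands*. These are paths or loops between marked vertices, with unmarked interiors. Each has length at most $D$, and each $H_i$ contains it or shares no edge with it. The *shape* of the tuple records:

- the abstract multigraph of strands;
- the length of each strand and the indices $i$ whose $H_i$ contain it;
- which marked vertices are which roots, and which of the others are keys;
- the sets $X_i$.

There are $(\log m)^{O(t+1)}$ shapes with $t$ strands.

Fix a shape. Summing $m^{-|F|}$ over the interior vertices leaves at most $1/m$ per strand. The sum of $m^{-|F|}\prod_i\mathrm{pr}(H_i,X_i)$ over this shape is thus at most $\prod_z\omega_z$, where $z$ ranges over marked vertices and

$$\omega_z=n_z\,\delta^{o_z}\,m^{-\deg(z)/2}.$$

Here $n_z$ is $1$ for a root, $N$ for any other key, and $m$ otherwise. The exponent $o_z$ counts the $i$ with $z\in\partial H_i\setminus(R\cup K\cup X_i)$.

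Let $c=\min\{1/8,\gamma/2-1/4\}>0$. Every non-exempt $z$ satisfies $\omega_z\le m^{-c\deg z}$:

- If $z$ is a root or a key, then $\omega_z\le m^{1/4-\deg(z)/2}$.
- Otherwise, if $\deg z\ge3$, then $\omega_z\le m^{1-\deg(z)/2}$.
- Otherwise, if $\deg z=2$, then $o_z\ge1$ because $z$ is marked. So $\omega_z\le\delta\le m^{-1/4}$.
- Otherwise $z$ is a leaf, and $o_z\ge2$ by properness. So $\omega_z\le\sqrt m\,\delta^2=O(m^{1/2-\gamma})$.

Each of the at most $2j$ exempt vertices has $\omega_z\le m^{1-c\deg z}$. Hence $\prod_z\omega_z\le m^{2j-2ct}$.

We also have $\prod_z\omega_z\le m^{-s(F)}$. Indeed, components that avoid $R$ have no exempt vertices and contribute at most $1$. The other components contribute at most $m$ per marked non-root vertex and $1/m$ per strand.

The total is therefore at most

$$\sum_t(\log m)^{O(t+1)}\min\{1,m^{3j-2ct}\}=(\log m)^{O(1)}.\qquad∎$$

Let $\Pi_u(i)$ be the number of paths of length $i$ in $G$ that start at $u$.

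**Lemma 2.** *Let $0\le\ell\le L$, and let $Y$ be admissible.*

*(a) $\Pi_u(\ell)\prec q^\ell$ for every node $u$.*

*(b) $Y\prec1$.*

*(c) If $u\ne u'$ are roots and every $H$ occurring in $Y$ contains a $u$–$u'$ path of length at least $\ell$, then $Y\prec\theta^\ell$.*

*Proof.* It suffices to bound the $j$-th moment for even $j$.

(a) Take $R=\{u\}$. A path from $u$, with its last vertex exempt, is a diagram of price one. Every tuple of such diagrams is proper. The tuple is present in $G$ with probability $(d/m)^{|F|}\le q^{\ell j}m^{-|F|}$. Apply Lemma 1.

(b) Expand $\mathbb EY^j$, and let $\mu(e)$ be the number of $H_i$ that contain $e$. By (2), a tuple contributes only if $\mu(e)\ge2$ for all $e\in F$. Such a tuple is proper, and

$$\Big|\mathbb E\prod_iW_{H_i}\Big|\le2m^{-|F|}\prod_{e\in F}d\theta^{\mu(e)}.\tag{4}$$

Each factor $d\theta^{\mu(e)}$ is at most one, so Lemma 1 applies.

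(c) Choose such a path $P_i\subseteq H_i$ for each $i$. Scan the paths in order, and keep each one that has an edge outside the paths kept so far. After $R$ is identified to a vertex, the kept paths are linearly independent elements of the cycle space. So there are at most $s(F)$ of them.

Run a second, separate scan on the remaining paths. In total we keep $j'\le2\min\{s(F),j\}$ paths. Every edge of a path that was never kept lies on at least two kept paths.

Suppose $e\in F$ lies on $\mu_1$ kept paths and $\mu_2$ other paths. Then $\mu(e)-\mu_2\ge\max\{2,\mu_1\}$. Since $d\theta^i\le\xi^i$ for $i\ge2$, we get $d\theta^{\mu(e)}\le\xi^{\mu_1}\theta^{\mu_2}$. Consequently,

$$\prod_{e\in F}d\theta^{\mu(e)}\le\xi^{\ell j'}\theta^{\ell(j-j')}=\theta^{\ell j}q^{\ell j'/2}\le\theta^{\ell j}m^{\min\{s(F),j\}}.$$

Combine this with (4) and Lemma 1. ∎

The next lemma replaces path length in $H$ by distance in $G$.

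**Lemma 3.** *Let $u\ne u'$ be roots and let $Y$ be admissible. Suppose that in every diagram occurring in $Y$, we have $|X|\le1$, and $u$ and $u'$ lie in one component of $H$ that is disjoint from $X$. Then $Y/\kappa(u,u')\prec1$.*

*Proof.* It suffices to show that $Y\cdot\mathbf 1\{\mathrm{dist}_G(u,u')\ge\ell\}\prec\theta^\ell$ for each $\ell\le L$.

In each diagram choose a path $P=(z_0,\dots,z_h)$ from $u$ to $u'$, with edges $e_1,\dots,e_h$. Lemma 2(c) handles the diagrams with $h\ge\ell$. For the others we use the telescoping identity

$$W_P=\vartheta^hA_P-\bar p\sum_{i=1}^h\vartheta^iA_{e_1}\cdots A_{e_{i-1}}W_{e_{i+1}}\cdots W_{e_h}.$$

The first term vanishes when $\mathrm{dist}_G(u,u')\ge\ell$. Grouping the other terms by the prefix $P'=(z_0,\dots,z_{i-1})$ gives

$$-\bar p\sum_{P'}\vartheta^{|P'|+1}A_{P'}Y_{P'},\qquad Y_{P'}=\sum c_{H,X}W_{H'},\qquad H'=H\setminus\{e_1,\dots,e_i\}.$$

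The inner sum is over the diagrams with $h<\ell$ whose chosen path strictly extends $P'$.

Put $X'=X\cup\{z_i\}$. Then $(H',X')$ is a diagram, since $z_i$ is still connected to $u'$ and the component containing $X$ is untouched. Given $P'$, this diagram determines $(H,X)$, because $z_i$ is the only element of $X'$ in the component of $u'$. Its price is at least that of $(H,X)$, because $\partial H\oplus\partial H'=\{u,z_i\}$.

So $Y_{P'}$ is admissible. It is also independent of $A_{P'}$. Let $M=\max_{P'}A_{P'}|Y_{P'}|$. By Lemma 2(b), for every fixed $j$,

$$\mathbb EM^j\le\sum_{P'}\bar p^{\,|P'|}\,\mathbb E|Y_{P'}|^j\le m^{1+o(1)}.$$

As $j$ is arbitrary, $M\prec1$. By Lemma 2(a), the grouped sum has absolute value at most

$$\bar pM\sum_{1\le i<\ell}\vartheta^i\,\Pi_u(i-1)\prec\frac{(q\theta)^\ell}{m}\le\theta^\ell.\qquad∎$$

### A.2 Which selections can be good

The Fourier coefficients of the prior are

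$$\hat\nu(B)=\mathbb E_\nu y_B=\delta^{|B\setminus K|}\,\mathbf 1\Big\{\sum_{v\in B}a_v=0\Big\}.$$

Define $Z_T=\sum_H\hat\nu(\partial H\oplus T)W_H$, summed over all graphs $H$ on $V$. By (1),

$$Z_\emptyset=\mathbb P(G)/\mathbb Q(G),\qquad\mathbb E_{\mathbb P}[y_T\mid G]=Z_T/Z_\emptyset.$$

Let $Z_T^{\le D}$ be the part of $Z_T$ with $|H|\le D$.

**Lemma 4.** *Uniformly in $T$, we have $\mathbb EZ_T^2=O(1)$. Moreover, $D=O(\log m)$ can be chosen so that $\|Z_T-Z_T^{\le D}\|_2\le m^{-k-1}$.*

*Proof.* Fix $\lambda<\lambda'<1$. Let $z_v=1$ on the keys, and let the other $z_v$ be independent signs of mean $\delta^2$. Put $\Sigma=\sum_vz_v$. Since $\hat\nu(B)^2\le\mathbb Ez_B$,

$$\sum_H\hat\nu(\partial H\oplus T)^2\Big(\frac{\lambda'}m\Big)^{|H|}\le\mathbb E\Big[z_T\prod_e\Big(1+\frac{\lambda'z_e}m\Big)\Big]\le\mathbb E\,e^{\lambda'\Sigma^2/(2m)}.$$

We have $0\le\mathbb E\Sigma\le N+m\delta^2\le\sqrt m$. With $\Gamma$ a standard Gaussian, Hoeffding's lemma gives

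$$\mathbb E\,e^{\lambda'\Sigma^2/(2m)}=\mathbb E\,e^{\Gamma\Sigma\sqrt{\lambda'/m}}\le\mathbb E\,e^{|\Gamma|+\lambda'\Gamma^2/2}=O(1).$$

The $W_H$ are orthogonal with second moments $\sigma^{2|H|}$, and $m\sigma^2\to\lambda$. This proves the first claim. It also bounds the second moment of the tail by $O((m\sigma^2/\lambda')^D)$, which proves the second. ∎

Let $K_G(S)$ be the set of keys within distance $\lfloor L/2\rfloor$ of $S$ in $G$.

**Lemma 5.** *With $\mathbb P$-probability $1-O(1/m)$, every $S$ with $|S|\le k$ has $|K_G(S)|\le16k$.*

*Proof.* By Lemma 2(a), the ball of radius $\lfloor L/2\rfloor$ around a node $v$ has size $\prec\sqrt m$. Under $\mathbb Q$, given its size, the ball without $v$ is a uniformly random subset of $V\setminus\{v\}$. It therefore contains 16 or more keys with probability at most $(N/\sqrt m)^{16}m^{o(1)}\le m^{-4+o(1)}$.

A union bound over $v$ gives $\mathbb Q$-probability $m^{-3+o(1)}$. By Cauchy–Schwarz and $\mathbb EZ_\emptyset^2=O(1)$, the $\mathbb P$-probability is at most $m^{-3/2+o(1)}$. ∎

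Call $S$ *blind* if $|S|\le k$, $|K_G(S)|\le16k$, and the features of $K_G(S)$ do not span $b$. Subsets of blind sets are blind. A maximum over an empty family is taken to be zero.

**Lemma 6.** $\displaystyle\ \mathbb E_{\mathbb P}\max_{S\text{ blind}}\mathrm{Acc}_G(S)\le N^2m^{-\gamma+o(1)}.$

*Proof.* Given $G$, a prediction of $y_w$ is a function of $y|_S$ whose Fourier coefficients have absolute value at most one. For $w\notin S$, its correlation with $y_w$ is thus at most $\sum_{T\subseteq S}|Z_{T\cup\{w\}}|/Z_\emptyset$. We bound the nodes of $S\cup K$ trivially and change measure. The quantity in the lemma is then at most

$$\frac{k+N}m+\frac{2^k}m\,\mathbb E\max_{T\text{ blind}}\sum_{w\notin T\cup K}|Z_{T\cup\{w\}}|.\tag{5}$$

There are $O(m^{k+1})$ pairs $(T,w)$. By Lemma 4, replacing $Z$ by $Z^{\le D}$ changes (5) by $O(1/m)$.

Fix the following data, independently of $G$:

- a set $T$ with $|T|\le k$, and put $J=T\cup K$;
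- a node $w\notin J$;
- a set $K_0$ of at most $16k$ keys that contains $T\cap K$ and does not span $b$.

For a graph $H$, put $B=\partial H\oplus T\oplus\{w\}$, so that $W_H$ has coefficient $\hat\nu(B)$ in $Z_{T\cup\{w\}}$. If $R\supseteq T\cup\{w\}$, $X\subseteq B\setminus K$, and $(H,X)$ is a diagram, then

$$\hat\nu(B)\le\delta^{|X|}\,\mathrm{pr}(H,X).\tag{6}$$

Regard isolated vertices as components of $H$. Every component contains an even number of vertices of $\partial H$. We divide the graphs with $|H|\le D$ and $\hat\nu(B)\ne0$ into three classes. All choices below are made by fixed rules that do not depend on $G$.

*Class 1: the component of $w$ meets $J$.* Choose $u\in J$ in that component. Take $R=T\cup\{w,u\}$ and $X=\emptyset$. By (6) and Lemma 3, the sum $Y^{(1)}_u$ of the terms assigned to $u$ satisfies $Y^{(1)}_u/\kappa(u,w)\prec1$.

In the other two classes, the component of $w$ avoids $J$. It then contains an odd number of vertices of $B$, none of which is a key. Choose one and call it $v$.

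*Class 2: some component contains both a vertex $u\in J$ and a vertex $v'\in B\setminus K$.* Take $R=T\cup\{w,u\}$ and $X=\{v,v'\}$. By (6) and Lemma 2(b), the sum $Y^{(2)}_u$ of the terms assigned to $u$ satisfies $Y^{(2)}_u\prec\delta^2$.

*Class 3: all remaining graphs.* Components that meet $J$ contain no vertex of $B\setminus K$. Components that avoid $J\cup\{w\}$ contain an even number of such vertices. So $|B\setminus K|$ is odd, and $\hat\nu(B)\neq0$ forces $\sum_{i\in B\cap K}a_i=b$.

Hence $B$ contains a key $u\notin K_0$. Since $u\notin T\cup\{w\}$, we have $u\in\partial H$, so the component of $u$ contains another vertex $u'\in\partial H$. We must have $u'\in J$. Otherwise $u'\in B\setminus K$, and $H$ would be in Class 2.

Take $R=T\cup\{w,u,u'\}$ and $X=\{v\}$. By (6) and Lemma 3, the sum $Y^{(3)}_{u,u'}$ of the terms assigned to $(u,u')$ satisfies $Y^{(3)}_{u,u'}/\kappa(u,u')\prec\delta$.

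Let $M$ be the maximum of

$$\frac{|Y^{(1)}_u|}{\kappa(u,w)},\qquad\frac{|Y^{(2)}_u|}{\delta^2},\qquad\frac{|Y^{(3)}_{u,u'}|}{\delta\,\kappa(u,u')}$$

over all $m^{O(1)}$ choices of $(T,w,K_0,u,u')$. Then $M\prec1$.

Now, for a blind $T$, use the decomposition with $K_0=K_G(T)$. If $u\in K\setminus K_0$ and $u'\in T$, then $\kappa(u,u')\le\delta$. So, simultaneously for all blind $T$,

$$\sum_{w\notin J}|Z^{\le D}_{T\cup\{w\}}|\le M\Big[(N+k)\max_u\sum_w\kappa(u,w)+(N+k+Nk)\,m\delta^2+m\delta\sum_{u\ne u'\in K}\kappa(u,u')\Big].$$

By Lemma 2(a),

$$\sum_w\kappa(u,w)\le m\theta^L+\sum_{i<L}\theta^i\,\Pi_u(i)\prec m^{1-\gamma}.$$

By symmetry, this also gives $\mathbb E\kappa(u,u')\le m^{-\gamma+o(1)}$ for $u\ne u'$. Since $\kappa\le1$, Hölder's inequality gives $\mathbb E[M\kappa]\le\|M\|_j(\mathbb E\kappa)^{1-1/j}$ for every $j$. Thus $\mathbb E[M\kappa(u,u')]\le m^{-\gamma+o(1)}$.

The bound on $\sum_{w\notin J}|Z^{\le D}_{T\cup\{w\}}|$ therefore has expectation at most $N^2m^{1-\gamma+o(1)}$. Substituting into (5) finishes the proof. ∎

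### A.3 The reduction

We use the parameterized inapproximability of maximum likelihood decoding (Bhattacharyya et al., 2021, Section 5). It states that for every constant $C\ge1$, given $a_1,\dots,a_N,b\in\mathbb F_2^n$ and a parameter $k$, it is W[1]-hard to distinguish between:

- **Yes:** $b$ is a sum of at most $k$ of the $a_i$.
- **No:** $b$ is not a sum of at most $Ck$ of the $a_i$.

We take $C=16$.

*Proof of Theorem 1.* Suppose the selector exists, and assume without loss of generality that $\varepsilon\le1$. Given a decoding instance, choose $m$ such that

$$N\le m^{\varepsilon/4},\qquad n\le m^\eta,\qquad k\le g(m),\qquad 4f(k)\le m^{\varepsilon/4}.$$

Also take $m$ large enough that the bounds of Lemmas 5 and 6 add up to at most $N^2m^{-\gamma+\varepsilon/4}$. The estimates in those lemmas are effective. So $m$ can be taken to be at most a computable function of $k$ plus a fixed polynomial in $Nn$.

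Build the Noisy Parity instance, sample $y$ and $G$, and run the selector to obtain $S$. Accept if $|K_G(S)|\le16k$ and the features of $K_G(S)$ span $b$. A No instance is never accepted.

On a Yes instance, the labels of $k$ suitable keys determine $\langle b,x\rangle$. Hence $\mathrm{OPT}\ge\delta(1-N/m)\ge\frac12m^{-\gamma/2}$. If we do not accept, then either the event of Lemma 5 fails or $S$ is blind. Therefore

$$2m^{-\gamma+3\varepsilon/4}\le\frac{m^{-\gamma+\varepsilon}}{2f(k)}\le\mathbb E_{\mathbb P}\,\mathrm{Acc}_G(S)\le\Pr[\text{accept}]+m^{-\gamma+3\varepsilon/4}.$$

So we accept with probability at least $1/m$. Repeating the test $2m$ times gives a randomized fixed-parameter algorithm for a W[1]-hard problem. ∎

## B Proof of Theorem 2

Expectations are now under $\mathbb P$. Define

$$C_{vw}=\mathbb E[y_vy_w\mid G],\qquad U=\frac1{m^2}\sum_{v,w}\mathbb E|C_{vw}|,\qquad\bar y=\frac1m\sum_vy_v.$$

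Given $y_v$, the prediction $\mathrm{sign}(C_{vw})\,y_v$ has correlation $|C_{vw}|$ with $y_w$. So a random node has expected utility at least $U$. For any functions $\phi_{vw}(G)\in[-1,1]$,

$$U\ge\frac1{m^2}\sum_{v,w}\mathbb E[\phi_{vw}\,y_vy_w].\tag{7}$$

In particular, $U\ge\mathbb E\bar y^2$ and $U\ge1/m$.

**Lemma 7.** $U\ge2^{-k}\mathrm{OPT}^2$.

*Proof.* Fix $G$ and an optimal set $S$. For $\tau\in\{\pm1\}^S$, let $\hat y^\tau\in\{\pm1\}^V$ be the Bayes prediction when $y|_S=\tau$. By Jensen's inequality,

$$\mathrm{Acc}_G(S)^2\le\frac1{m^2}\sum_\tau\mathbb E\big[\langle\hat y^\tau,y\rangle^2\mid G\big]\le\frac{2^k}{m^2}\sum_{v,w}|C_{vw}|.$$

Average over $G$ and apply Jensen's inequality again. ∎

**Lemma 8.** *If $\lambda>1$, then $U\ge c(d,\theta)>0$.*

*Proof.* Fix $\beta>0$ with $\lambda'=\lambda/(1+2\beta)>1$, and let $\ell=\lceil\log_{\lambda'}m\rceil$. For $v\ne w$, let $\Phi_{vw}$ be the average of $\sigma^{-2\ell}W_P$ over all $v$–$w$ paths $P$ of length $\ell$ in the complete graph. By (3),

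$$\mathbb E[\Phi_{vw}\mid y]=y_vy_w,\qquad\mathbb E[\Phi_{vw}^2\mid y]=\operatorname*{avg}_{P,P'}\prod_{e\in P\cap P'}\sigma^{-2}(1+\theta'y_e).$$

Suppose $|\bar y|\le\beta$, and average also over $v\ne w$. Given the positions along $P$ of the shared edges, $P$ is a uniformly random sequence of distinct nodes. Reveal these nodes in order. Each factor $1+\theta'y_e$ has conditional mean at most $1+\beta+O(\ell/m)\le1+2\beta$. The average second moment is thus at most

$$\operatorname*{avg}_{P,P'}(m/\lambda')^{|P\cap P'|}\le\sum_{I\subseteq P}(m/\lambda')^{|I|}\Pr[I\subseteq P'],$$

where on the right $P$ is fixed and $P'$ is random.

The term $I=P$ is $O(m\lambda'^{-\ell})=O(1)$. Any other $I$ consists of an initial run of $a\ge0$ edges, a final run of $a'\ge0$ edges, and $s\ge0$ interior runs. Each interior run has at most $\ell^2$ choices in $P$ and at most $2\ell$ placements in $P'$. Hence $\Pr[I\subseteq P']\le(2\ell)^s(m-\ell)^{-|I|-s}$. These terms sum to at most

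$$2\sum_{a,a',s\ge0}\lambda'^{-a-a'}\Big(\frac{2\ell^3}{m-\ell}\Big)^s=O(1).$$

So the average second moment is at most a constant $\Lambda\ge1$.

Let $\phi_{vw}$ be $\Phi_{vw}/(2\Lambda)$ clipped to $[-1,1]$, and let $\phi_{vv}=0$. Clipping changes a real number $z$ by at most $z^2$. Conditionally on $y$, the right side of (7) is therefore at least

$$\frac{m-1}m\Big(\frac1{2\Lambda}-\frac1{4\Lambda}\Big)\ge\frac1{5\Lambda}$$

when $|\bar y|\le\beta$. It is always at least $-1$. Since $\Pr[|\bar y|>\beta]\le U/\beta^2$, we obtain $U\ge1/(5\Lambda)-2U/\beta^2$. ∎

**Lemma 9.** $U\ge m^{-\gamma-o(1)}$.

*Proof.* If $d\theta\le1$, then $\gamma=1$ and $U\ge1/m$ suffices. Otherwise $q=d>1$. Fix $\varepsilon\in(0,1)$, and set $\ell=\lfloor(1-\varepsilon)\log_dm\rfloor$ and $r=\lceil1/\varepsilon\rceil$. Let $\Pi_{vw}$ be the number of $v$–$w$ paths of length $\ell$ in $G$. Condition on a labeling with $|\bar y|\le\ell^{-2}$.

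*The signal.* Let $\rho_t$ be the average of $y_T$ over sets $T$ of size $t$. Then $\binom mt\rho_t$ is the coefficient of $z^t$ in $\prod_v(1+zy_v)$. This product has modulus at most $\exp(m|\bar y||z|+m|z|^2/2)$. Cauchy's estimate on the circle $|z|=t/(m|\bar y|+\sqrt{tm})$ gives

$$|\rho_t|\le\big(5(|\bar y|+\sqrt{t/m})\big)^t.$$

For a uniformly random path $P$ of length $\ell$, with ends $v$ and $w$,

$$\operatorname*{avg}_P\ y_vy_w\prod_{e\in P}(1+\theta y_e)=\sum_{I\subseteq P}\theta^{|I|}\rho_{|\partial(P\setminus I)|}\ge\theta^\ell-\sum_{t\ge2}\binom{\ell+1}t|\rho_t|.$$

The inequality holds because $I\mapsto\partial(P\setminus I)$ is injective and takes values in even sets. The last sum is $O(\ell^3)(\bar y^2+1/m)$.

The number of paths between two given nodes, multiplied by $(d/m)^\ell$, is $(1-o(1))d^\ell/m\le1$. Hence

$$\operatorname*{avg}_{v\ne w}\mathbb E[y_vy_w\Pi_{vw}\mid y]\ge\frac{(d\theta)^\ell}{2m}-O(\ell^3)\Big(\bar y^2+\frac1m\Big).\tag{8}$$

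*The tail.* The expected number of paths of length at most $\ell$ between two given nodes is at most

$$\sum_{i\le\ell}\big(d(1+|\bar y|)\big)^{i-1}\frac{2d}m=O(m^{-\varepsilon}).$$

A connected graph whose cycle space has dimension $i$ contains at most $2^i$ paths from $v$ to $w$. So if $\Pi_{vw}>2^r$, any one of the counted paths can be extended in $G$ by $r$ successive *ears*. An ear is a path of at most $\ell$ new edges that meets the current graph exactly in its two ends.

Each ear has $O(\ell^2)$ choices of ends, and new edges are independent given $y$. Therefore

$$\mathbb E\big[\Pi_{vw}\mathbf 1\{\Pi_{vw}>2^r\}\mid y\big]\le\big(O(\ell^2m^{-\varepsilon})\big)^{r+1}\le\frac1m.\tag{9}$$

*Combining the two.* Take $\phi_{vw}=2^{-r}\Pi_{vw}\mathbf 1\{\Pi_{vw}\le2^r\}$ and $\phi_{vv}=0$. By (8) and (9), the right side of (7), conditioned on $y$, is at least

$$2^{-r-2}\,\frac{(d\theta)^\ell}m-O(\ell^4)\Big(\bar y^2+\frac1m\Big).$$

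This bound also holds when $|\bar y|>\ell^{-2}$, because the conditional value is at least $-1$. Take expectations and use $\mathbb E\bar y^2+1/m\le2U$. This gives

$$U\ge\Omega(\ell^{-4})\,\frac{(d\theta)^\ell}m\ge m^{-\gamma-\varepsilon}$$

for large $m$, since $d\theta=d^{1-\gamma}$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* Part 1 is Lemma 8. Lemmas 7 and 9 give the two bounds in part 2, and their geometric mean gives the approximation factor. ∎

## C Limitations

- The hard instances use long parities and label noise. We do not improve the known bound for the noiseless two-feature FoN problem.
- Their optimal normalized accuracy is polynomially small. For fixed $k$, Lemma 7 shows that any polynomial gap requires this.
- Below the threshold, the exponent is exact only for $k=o(\log m)$. For unrestricted budgets, our results place it between $\gamma/2$ and $\gamma$. We prove no lower bound at $d\theta^2=1$.
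- We measure the cost of selection only. Utility is that of the Bayes classifier, which we do not claim to compute efficiently.
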